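\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$}

\title{On the Computational Complexity of\\ Shape-Invariant Hazard Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shape-invariant hazard model lets covariates rescale time, multiply the hazard and add to the hazard. Its estimating equations can have several roots, and no polynomial-time method has been known for fitting it with many covariates. We classify the analytic baseline hazards for which such a method exists when each of $p$ covariates may have all three effects. A Weibull baseline is never identified. For every other baseline of the form $A+t^kP(\log t)$ with $P$ periodic, including $1+t$, estimation is NP-hard even in identified designs. For all remaining baselines, the effects can be estimated to any fixed accuracy in polynomial time, under an arbitrary covariate distribution and covariate-dependent censoring. The estimator needs no starting value and does not know the baseline. Under moment and nondegeneracy conditions it attains the optimal error $\sqrt{p/n}$. For a class of baselines with a power expansion at time zero, a sample size proportional to $p$ suffices. In general the degree of the polynomial depends on the baseline, and we prove a statistical query lower bound of the same order.
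\end{abstract}

\section{Introduction}

The HIVNET 012 trial compared nevirapine with zidovudine for preventing mother-to-child transmission of HIV (Jackson \emph{et al.} 2003). When Zheng and Chen (2016) reanalyzed infant survival in this trial, the treatment effect was not significant in the Cox model, the accelerated failure time (AFT) model or the additive model. It became significant once viral load acted on the time scale and CD4+ count acted additively. Since the conclusion depends on such choices, one would like to give every covariate all three effects and let the data decide. For $Z\in\R^p$, their shape-invariant model then reads
\begin{equation}\label{model}
\lambda(t\mid Z)=\lambda_0(te^{\beta_1\cdot Z})\,e^{\beta_2\cdot Z}+\beta_3\cdot Z,
\end{equation}
with $\lambda_0$ unknown. Our $\beta_2$ is their $\beta_1+\beta_2$. Their theory assigns different covariates to the three effects. For shared covariates they left identifiability unresolved and observed multiple roots. They also noted that their search algorithm does not extend to many covariates.

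Each effect alone can be fitted by convex optimization, using the partial likelihood (Cox 1972), the Gehan rank function (Fygenson and Ritov 1994) or least squares (Lin and Ying 1994). Convexity is lost in the additive-multiplicative model (Lin and Ying 1995) and in the extended hazard model $\beta_3=0$ (Etezadi-Amoli and Ciampi 1987; Chen and Jewell 2001). Zhao, Wu and Yin (2017) proved efficiency of sieve maximum likelihood for a class of accelerated hazards models, and Tang \emph{et al.} (2020) gave a scalable gradient method for related models. These theories concern a global maximizer in fixed dimension, and the latter paper notes that its algorithm may stop at a local optimum. Rubio, Espindola and Montoya (2023) studied flat and multimodal likelihoods in parametric versions. In learning theory, guarantees for multi-index models in high dimension mostly require Gaussian or similarly structured covariates (Bruna and Hsu 2025; Diakonikolas \emph{et al.} 2025). Periodic links whose frequency grows with the dimension are known to be hard (Song, Zadik and Bruna 2021). We know of no earlier polynomial-time guarantee or hardness theorem for \eqref{model}.

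In this paper, we show that the symmetries of $\lambda_0$ govern both identifiability and computation. If an analytic baseline allows the three effects to be identified in every two-arm trial, then they can be estimated in polynomial time in every design. Otherwise the model is either never identified or NP-hard. The estimator first predicts each subject's hazard curve without imposing \eqref{model}. It then registers these curves against one another and regresses the registration parameters on the covariates. Polynomial regression as a surrogate for a nonconvex model is familiar from Kalai \emph{et al.} (2008), and registration of shape-invariant curves goes back to Lawton, Sylvestre and Maggio (1972).

Section 2 describes the model and states the classification. Section 3 gives the estimator and its guarantees. Section 4 treats standard baselines, Section 5 contains discussion, and Section 6 lists the conditions and gives all proofs.

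\section{The Shape-Invariant Model and Its Symmetries}

We observe $n$ independent copies of $(T^*,\Delta,Z)$, where $T^*=\min(T,T^c)$, $\Delta=1\{T\le T^c\}$, and the censoring time $T^c$ is independent of $T$ given $Z$. Model \eqref{model} holds on $(0,\tau]$ with parameter $\beta_0=(\beta_{10},\beta_{20},\beta_{30})$. Write
\[
\xi_\beta(z)=(\beta_1\cdot z,\ \beta_2\cdot z,\ \beta_3\cdot z).
\]
Given constants $R,\pi_0>0$, we call a law of the data \emph{admissible} if, almost surely,
\begin{equation}\label{adm}
|\xi_{\beta_0}(Z)|_\infty\le R,\qquad \Pr(T^*\ge\tau\mid Z)\ge\pi_0 .
\end{equation}
The design, meaning the law of $Z$, and the censoring law are otherwise arbitrary and unknown.

A triple $\xi=(u,v,w)$ acts on functions of log time by $(\xi\circ f)(x)=e^vf(x+u)+w$. These maps form a group with identity $0$ and product
\[
(u,v,w)(u',v',w')=(u+u',\ v+v',\ w+e^vw').
\]
Put $g(x)=\lambda_0(e^x)$ and $F_z(x)=\lambda(e^x\mid z)$. The model says that $F_z=\xi_{\beta_0}(z)\circ g$. Two subjects are therefore related by $F_z=\theta_{\beta_0}(z,z')\circ F_{z'}$, where
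\[
\theta_\beta(z,z')=\xi_\beta(z)\xi_\beta(z')^{-1}
=\bigl(\beta_1\cdot(z-z'),\ \beta_2\cdot(z-z'),\ \beta_3\cdot\{z-e^{\beta_2\cdot(z-z')}z'\}\bigr).
\]
This \emph{contrast} gives the three effects of $z$ relative to $z'$. It remains meaningful for collinear covariates, so for arbitrary designs we use the loss
\[
\cL(\beta)=E_{Z,Z'}\min\{|\theta_\beta(Z,Z')-\theta_{\beta_0}(Z,Z')|,1\},
\]
where $Z,Z'$ are independent draws from the design and $|\cdot|$ is the Euclidean norm.

We call $\lambda_0$ \emph{self-similar} if
\begin{equation}\label{ss}
\lambda_0(t)=A+t^kP(\log t)
\end{equation}
for real $A,k$ and a periodic, possibly constant, function $P$. The Weibull hazards $Bt^k$ are a special case.

\head{Theorem 1:} Let $\lambda_0$ be positive and real analytic on $(0,\infty)$ and integrable near zero, and fix $\tau$.
\begin{itemize}
\item[(i)] If $\lambda_0$ is not self-similar, the contrasts are identified under every admissible law. For all $R,\pi_0,\epsilon>0$ there is an estimator, with sample size and running time polynomial in $p$, whose expected loss is at most $\epsilon$ under every admissible law. It depends on $\lambda_0$ only through the numerical bounds in condition (B) of Section 6.
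\item[(ii)] If $\lambda_0$ is self-similar but not Weibull, then for every sufficiently large $R$ there are $\pi_0,\epsilon>0$ for which no such estimator exists, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. This holds even if $\lambda_0$ is known and censoring occurs only at $\tau$. In the hard instances $\beta_0$ is identified among parameters obeying \eqref{adm}, and $O(p\log p)$ subjects suffice when running time is unrestricted.
\item[(iii)] If $\lambda_0(t)=Bt^k$, then under every design the data depend on $(\beta_1,\beta_2)$ only through $k\beta_1+\beta_2$.
\end{itemize}

In upper bounds, running time counts arithmetic operations and evaluations of elementary functions. In (ii), an estimator is a randomized Turing machine that reads the observed times rounded to a mesh of inverse polynomial size. The estimator in (i) tolerates such rounding. The reduction for (ii) uses at most four fixed survival distributions. If they can be simulated in polynomial time, as for $\lambda_0(t)=1+t$, the machine may read any polynomial number of digits and the conclusion becomes $\mathrm{NP}=\mathrm{RP}$.

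The upper bounds need only a quantitative absence of symmetry, and not analyticity. Fix a compact interval $J$, write $J_r=J+[-r,r]$, and suppose that $I=J_{3R}\subset(-\infty,\log\tau]$. Let $\|\cdot\|_J$ be the norm of $L^2(J)$. We call $g$ \emph{$\kappa$-rigid} if
\begin{equation}\label{rigid}
\|\phi\circ g-g\|_J\ge\kappa\min(|\phi|,1)\quad\text{for all }\phi\in\R^3\text{ with }|\phi_1|,|\phi_2|\le4R .
\end{equation}

\section{Inference}

We first give the estimator and its guarantees. We then reduce the sample size by using early events, and show that such a reduction is not available for all baselines.

\subsection{Estimation of Regression Parameters}

Let $Y(x)=1\{T^*\ge e^x\}$ and $\pi(x\mid Z)=E\{Y(x)\mid Z\}$. Let $N$ be the measure with mass $\Delta/T^*$ at $\log T^*$. Then
\begin{equation}\label{mean}
E\{dN(x)\mid Z\}=\pi(x\mid Z)F_Z(x)\,dx .
\end{equation}
Write $[y]_M$ for the truncation of $y$ to $[-M,M]$. Split the sample into four equal parts.

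\emph{Step 1 (prediction).} Choose a linear space $V$ of functions of $z$ and a constant $M$, and divide $I$ into $m$ equal bins $I_j$. On the first part, let $\hat f_j$ minimize
\[
\sum_i\Bigl\{f(Z_i)^2\int_{I_j}Y_i(x)\,dx-2f(Z_i)N_i(I_j)\Bigr\}
\]
over $f\in V$ with $\max_i|f(Z_i)|\le M$. Set $\hat F_z(x)=[\hat f_j(z)]_M$ for $x\in I_j$.

\emph{Step 2 (registration).} Let $\hat\theta(z,z')$ minimize $\|\hat F_z-\theta\circ\hat F_{z'}\|_{J_R}$ over a grid of mesh $1/m$ in
\[
\Theta=[-2R,2R]^2\times[-R(1+e^{2R}),R(1+e^{2R})].
\]
The size of this grid does not depend on $p$.

\emph{Step 3 (regression).} Arrange the second part in disjoint pairs $(Z_i,Z_i')$. Put $X_{i1}=X_{i2}=Z_i-Z_i'$ and $X_{i3}=Z_i-e^{\hat\theta_2(Z_i,Z_i')}Z_i'$. For $j=1,2,3$, let $\tilde\beta_j$ minimize
\[
\sum_i|\hat\theta_j(Z_i,Z_i')-b\cdot X_{ij}|
\]
over $b\in\R^p$ with $|b\cdot Z_i|,|b\cdot Z_i'|\le R$ for all $i$.

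\emph{Step 4 (refinement).} For a candidate $\beta$, write $(\hat u,\hat v,\hat w)=\xi_\beta(Z)$ and $\chi=1\{|\xi_\beta(Z)|_\infty\le2R\}$. For $y\in J$ define
\[
Y_\beta(y)=\chi Y(y-\hat u),\qquad dQ_\beta(y)=\chi e^{-\hat v}\{dN(y-\hat u)-Y(y-\hat u)\hat w\,dy\}.
\]
Divide $J$ into $q^2$ equal bins. On the third part, estimate $g$ in a bin $B$ by $\sum_iQ_{\tilde\beta,i}(B)/\sum_i\int_BY_{\tilde\beta,i}$. Let $\hat g$ interpolate this step function linearly at $q+1$ equally spaced knots of $J$, and put
\[
W_\beta(y)=\bigl(\hat g'(y)Z,\ \hat g(y)Z,\ e^{-\hat v}Z\bigr)\in\R^{3p}.
\]
For a pair of subjects, with the second marked by a prime, let $G=W_\beta-W_\beta'$. With $\mathbb E_n$ denoting the average over a batch of disjoint pairs, update
\begin{equation}\label{update}
\beta\leftarrow\beta+H^{-1}\,\mathbb E_n\!\int_JG\,(Y_\beta'\,dQ_\beta-Y_\beta\,dQ_\beta'),\qquad H=\mathbb E_n\!\int_JY_\beta Y_\beta'\,GG^{T}dy .
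\end{equation}
Skip the update if $H$ is singular. Start at $\tilde\beta$ and use fresh batches of $2n_0,4n_0,8n_0,\ldots$ pairs from the fourth part for as long as they fit, where $n_0$ is a constant multiple of $p$. Call the result $\hat\beta$.

Steps 1 and 3 are convex quadratic and linear programs. In terms of fitted values, each feasible set is a subspace intersected with a centered cube. They can thus be solved to inverse polynomial accuracy in polynomial time, which is all the proofs require. Update \eqref{update} is a pairwise version of the Lin--Ying least squares estimator for the linearized model.

The conditions are listed in Section 6. Briefly, (A) is admissibility, (B) requires $g$ to be $\kappa$-rigid with $s\ge2$ bounded derivatives, and (C) requires fourth moments and a nondegenerate design.

\head{Theorem 2:} Assume (A) and (B). Let $V$ consist of the polynomials of degree at most $D$ in $z$, let $m=D^s$, and let $M$ be a sufficiently large constant.
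\begin{itemize}
\item[(a)] If $n\ge D^{6s}(p+1)^D$, then $E\cL(\tilde\beta)\le C\kappa^{-1}D^{-s}$, where $C$ does not depend on $p,n,D,\kappa$ or the design.
\item[(b)] Assume also (C), and let $\alpha\in(0,1)$. There are $D$, $q$, $n_0/p$ and $C$, depending only on $\alpha$ and the constants in the conditions, such that for $n\ge Cp^D$,
\begin{equation}\label{rate}
\Pr\bigl(|\hat\beta-\beta_0|\le C\sqrt{p/n}\bigr)\ge1-\alpha .
\end{equation}
\end{itemize}
The running time is polynomial in $n$.

\medskip
The rate in \eqref{rate} is optimal already in the Cox submodel with known baseline. To see this, take $Z$ uniform on $\{-1,1\}^p$, $n\ge p^2$ and $\beta_2\in\{\pm c/\sqrt n\}^p$. Then $|\beta_2\cdot Z|\le c$, neighboring parameters have Kullback--Leibler divergence $O(c^2)$, and Assouad's lemma applies.

\subsection{Estimation from Early Events}

Time zero is fixed by every change of time scale. If $\lambda_0(t)\approx A_1t^{k_1}+A_2t^{k_2}$ near zero, then
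\begin{equation}\label{early}
\lambda(t\mid Z)\approx\beta_3\cdot Z+A_1t^{k_1}e^{(\beta_2+k_1\beta_1)\cdot Z}+A_2t^{k_2}e^{(\beta_2+k_2\beta_1)\cdot Z}.
\end{equation}
The coefficient of each power of $t$ is a monotone function of one linear predictor. On a short initial window few subjects leave the risk set, so the powers can be separated by fixed weight functions without knowing the censoring law. This gives estimating functions whose expectation is strongly monotone. We solve them by an iteration of the type used by Kakade \emph{et al.} (2011) for generalized linear models. The solutions replace the polynomials of Step 1 by a space $V$ of dimension $p+O(1)$.

Condition (D) formalizes \eqref{early}, with $A_j$ and $k_j$ unknown. It asks either that $k_1,k_2\ne0$, or that only a bounded number of specified covariates have additive effects.

\head{Theorem 3:} Assume (A)--(D), and let $\alpha\in(0,1)$. There is an estimator satisfying \eqref{rate} whenever $n\ge Cp$, where $C$ depends only on $\alpha$ and the constants in the conditions. Its running time is a polynomial in $n$ whose degree is an absolute constant.

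\subsection{The Degree of the Polynomial}

At fixed accuracy, Theorem 2(a) costs $p^{O(\kappa^{-1/s})}$. We give a lower bound with the same order of exponent for statistical query algorithms (Kearns 1998). Such an algorithm adaptively chooses functions of one observation with values in $[-1,1]$, and receives their expectations up to an arbitrary error of at most $\vartheta$.

\head{Theorem 4:} Fix $s\ge2$, $R=\tau=1$, $J=[-3-2\pi,-3]$ and $\pi_0=e^{-4}$, and let $Z$ be uniform on $\{-1,1\}^p$. For each integer $k\ge1$ there is an analytic baseline, not self-similar, that satisfies (B) with $L=3$ and $\kappa\ge c_sk^{-s}$ and has the following property. For large $p$, an algorithm that makes $Q$ queries and has expected loss below $1/8$ for all admissible laws with this baseline and design must have $Q\vartheta^{-2}\ge c_kp^k$.

\section{Examples}

\subsection{Example 1: Standard Baselines}

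The log-logistic, log-normal, nonconstant Gompertz and nonconstant gamma hazards are not self-similar, as their behavior at zero and infinity shows. Theorems 1(i) and 2 apply to all of them.

For the log-logistic hazard of shape $\nu$, the exponents in \eqref{early} are $\nu-1$ and $2\nu-1$. For the gamma hazard of shape $\nu\ne1$ they are $\nu-1$ and $\nu-1+\min(\nu,1)$. Unless $\nu\in\{1/2,1\}$, Theorem 3 thus estimates all $3p$ coefficients from $O(p)$ subjects. The Gompertz hazard and the baseline $1/(1+t)$ simulated by Zheng and Chen have exponents $0$ and $1$. For these, Theorem 3 applies when the additive part has bounded dimension, and in particular in the extended hazard model.

\subsection{Example 2: A Linear Hazard}

Let $\lambda_0(t)=1+t$ and $\zeta=(-\log2,\ \log2,\ -3/4)$. The triples $\zeta$ and $-\zeta$ both produce the hazard $5/4+t$. If this hazard is observed at $z=e_i$ and at $z=-e_i$, the three coefficients of covariate $i$ are determined up to a common sign. Subjects with up to three nonzero covariates then impose Boolean constraints on the signs. Hence $1+t$ is NP-hard, whereas $1+t+t^2$ falls under Theorem 1(i).

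For $\lambda_0(t)=t^3\{2+\cos(\log t)\}$, the hard instances have $\beta_3=0$. The extended hazard model is therefore NP-hard as well, for one fixed increasing baseline.

\section{Discussion}

\subsection{Shared covariates}

For $Z\in\{0,1\}$ the contrast between the arms is $\beta$ itself. Theorem 1 and identity \eqref{curve} below show that a positive analytic baseline identifies $\beta$ in every two-arm trial exactly when it is not self-similar. Excluding Weibull hazards is not enough. On the other hand, $\beta_1=0$ is no obstacle, contrary to a remark of Zheng and Chen. The functions $\lambda_0+t\dot\lambda_0$ and $\lambda_0$ in their argument are proportional over time only for a Weibull baseline.

\subsection{Limitations}

Our covariates do not vary with time. The tuning parameters use the constants in the conditions, and the constants in the bounds can be large. We have not studied numerical performance, and sample splitting loses efficiency. Theorem 1(ii) is a worst-case result whose designs do not satisfy (C) uniformly in $p$, so self-similar baselines may be tractable under special designs. We do not know whether $O(p)$ subjects suffice in polynomial time when $k_1k_2=0$ and the additive part has growing dimension. That case is covered only by Theorem 2.

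\section{Technical Details}

We write $\|\cdot\|_2$ and $\|\cdot\|_4$ for norms of random variables, and fix $K\ge1$. The conditions are as follows.
\begin{itemize}
\item (A) The law is admissible in the sense of \eqref{adm}.
\item (B) For an integer $s\ge2$, the function $g$ and its first $s$ derivatives are continuous and bounded by $L$ on $J_{4R}$, and \eqref{rigid} holds with $0<\kappa\le1$.
\item (C) For all $b\in\R^p$ and $r\in\R$,
\[
\|b\cdot Z\|_4\le K|b|,\qquad \|b\cdot Z-r\|_2\ge|b|/K,\qquad\|b\cdot Z-re^{\beta_{20}\cdot Z}\|_2\ge|b|/K .
\]
\item (D) Let $\rho=1/K$. There are $A_1,A_2,k_1,k_2$, with $|A_1|$, $|A_2|$, $1+k_1$ and $k_2-k_1$ in $[1/K,K]$, such that for $0<t\le1/K$,
\[
|\lambda_0(t)-A_1t^{k_1}-A_2t^{k_2}|\le Kt^{k_2+\rho},\qquad\Pr(T^*<t\mid Z)\le Kt^\rho .
\]
In addition, either (D1) $|k_1|,|k_2|\ge1/K$, or (D2) $\beta_{30}$ vanishes outside a known set of at most $K$ coordinates.
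\end{itemize}
The two lower bounds in (C) prevent a covariate effect from being absorbed into the baseline. If $EZ=0$, the last follows from the preceding one after enlarging $K$, since then $|r|\le e^R\|b\cdot Z-re^{\beta_{20}\cdot Z}\|_2$. Below, $c$ and $C$ are positive constants that do not depend on $n$, $p$ or the particular law.

We use one standard empirical process bound. Let $V$ be a $d$-dimensional space of functions of an observation $O$. Let $\ell(y,O)$ be uniformly bounded and uniformly Lipschitz in $y\in[-M,M]$. Then
\begin{equation}\label{vc}
E\sup_{f\in V}\bigl|(\mathbb E_n-E)\,\ell([f(O)]_M,O)\bigr|\le C\sqrt{d/n},
\end{equation}
with $C$ independent of the law of $O$. See van der Vaart and Wellner (1996), Lemmas 2.6.15 and 2.6.18 and Theorems 2.6.7 and 2.14.1.

The upper bounds rest on five lemmas.

\head{Lemma 1} If $\lambda_0$ is positive and analytic on $(0,\infty)$ and is not self-similar, then $\phi\circ g=g$ implies $\phi=0$. Moreover, for all $J$ and $R$, \eqref{rigid} holds with some $\kappa>0$.

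\head{Lemma 2} Assume (A) and (B), and let $\dim V\le d$ with $d\ge p$. Suppose that for each $x\in I$ some $f_x\in V$ satisfies $|f_x(Z)|\le M$ almost surely and $\|f_x(Z)-F_Z(x)\|_2\le\eta$. Then, with $C$ independent of $\kappa$,
\[
E\cL(\tilde\beta)\le C\kappa^{-1}\{\eta+m^{-1}+(m^2d/n)^{1/4}\}.
\]

\head{Lemma 3} Under (A) and (C), $\cL(\beta)\le c$ implies $|\beta-\beta_0|\le C\cL(\beta)$.

\head{Lemma 4} Assume (A)--(C), and let $\alpha\in(0,1)$. There are constants $q$, $n_0/p$ and $C$ with the following property. If $n\ge Cp$ and Step 4 starts from a fixed $\tilde\beta$ with $|\tilde\beta-\beta_0|\le q^{-2}$, then $|\hat\beta-\beta_0|\le C\sqrt{p/n}$ with probability at least $1-\alpha/2$.

\head{Lemma 5} Assume (A), (C) and (D), and let $\eta>0$. From $C_\eta p$ subjects one can compute, in $C_\eta p^2$ operations, a list of at most $C_\eta$ pairs $(b_1,b_2)$, one of which satisfies $E(|b_1-\beta_{10}|+|b_2-\beta_{20}|)\le\eta$.

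\head{Proof of Lemma 1:} Suppose that $e^vg(x+u)+w=g(x)$ on $\R$ with $(u,v,w)\ne0$. If $u=0$, then $g$ is constant. If $u\ne0$ and $v=0$, then $g(x+ju)=g(x)-jw$ for all integers $j$. Positivity forces $w=0$, so $g$ is periodic. If $u,v\ne0$, put $A=w/(1-e^v)$ and $k=-v/u$. Then $e^{-kx}\{g(x)-A\}$ has period $u$. In each case \eqref{ss} holds, which proves the first claim.

If the second claim fails, there are $\phi_i\ne0$ in the range of \eqref{rigid} with $\|\phi_i\circ g-g\|_J/\min(|\phi_i|,1)\to0$. Their third coordinates are bounded, so we may assume $\phi_i\to\phi$. Then $\phi\circ g=g$ on $J$, hence on $\R$, and so $\phi=0$. Along a further subsequence $\phi_i/|\phi_i|\to\psi$ with $|\psi|=1$. Taylor expansion gives $\psi_1g'+\psi_2g+\psi_3=0$ on $J$, hence on $\R$. A solution is affine or of the form $A+Be^{kx}$, and a positive affine function on $\R$ is constant. Thus $\lambda_0$ is self-similar, a contradiction.\done

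\head{Proof of Lemma 2:} We may assume $d\le n$, since $\cL\le1$. By \eqref{mean}, the expected loss of $f$ per subject in bin $I_j$ equals
\[
E\int_{I_j}\pi(x\mid Z)\{f(Z)-F_Z(x)\}^2dx
\]
up to a term not involving $f$. For $x_j\in I_j$ the function $f_{x_j}$ is feasible, and truncating $\hat f_j$ does not change its empirical loss. Also $F_z$ is uniformly Lipschitz on $I$, and $\pi_0\le\pi\le1$ there. Put $e(z)=\|\hat F_z-F_z\|_I$. Applying \eqref{vc} in each bin and summing, we obtain for an independent $Z$
\begin{equation}\label{pred}
Ee(Z)^2\le C\{\eta^2+m^{-2}+m\sqrt{d/n}\}.
\end{equation}
Rounding the times to a mesh $\delta$ adds only $O(m\delta)$ here, because the event density is bounded on $I$.

Next fix $z,z'$, and write $\xi=\xi_{\beta_0}(z)$, $\xi'=\xi_{\beta_0}(z')$ and $\theta=\xi\xi'^{-1}\in\Theta$. Replacing the two estimated curves by the true ones changes the criterion of Step 2 by at most $e(z)+e^{2R}e(z')$. With the true curves, the criterion is at most $C/m$ at the grid point nearest to $\theta$. Therefore
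\[
\|F_z-\hat\theta\circ F_{z'}\|_{J_R}\le C\{e(z)+e(z')+m^{-1}\}.
\]
Let $\phi=\xi^{-1}\hat\theta\xi'$. Then $|\phi_1|,|\phi_2|\le4R$, $|\phi|\le C$, and
\[
(\phi\circ g-g)(x)=e^{-\xi_2}(\hat\theta\circ F_{z'}-F_z)(x-\xi_1).
\]
For $x\in J$ we have $x-\xi_1\in J_R$, so \eqref{rigid} bounds $|\phi|$. Since $\hat\theta=\xi\phi\xi'^{-1}$ is a Lipschitz function of $\phi$ on bounded sets,
\begin{equation}\label{reg}
|\hat\theta-\theta|\le C|\phi|\le C\kappa^{-1}\{e(z)+e(z')+m^{-1}\}.
\end{equation}

Now condition on the first part of the sample, and let $r=E|\hat\theta(Z,Z')-\theta_{\beta_0}(Z,Z')|$. In Step 3, $\beta_{j0}$ is feasible and its residuals are at most $C|\hat\theta-\theta|$. Optimality and the triangle inequality give $\mathbb E_n|(\tilde\beta_j-\beta_{j0})\cdot X_j|\le C\,\mathbb E_n|\hat\theta-\theta|$. By \eqref{vc}, for a new pair,
\begin{equation}\label{lad}
E\min\{|(\tilde\beta_j-\beta_{j0})\cdot X_j|,1\}\le C(r+\sqrt{p/n}),\qquad j=1,2,3 .
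\end{equation}
This controls the first two coordinates of the contrast. The error in the third is
\[
(\tilde\beta_3-\beta_{30})\cdot X_3+(e^{\hat\theta_2}-e^{\tilde\beta_2\cdot X_2})\,\tilde\beta_3\cdot Z'+(e^{\theta_2}-e^{\hat\theta_2})\,\beta_{30}\cdot Z'.
\]
When $|\tilde\beta_3\cdot Z'|\le R+1$ and $|(\tilde\beta_2-\beta_{20})\cdot X_2|\le1$, the last two terms are at most $C\{|\hat\theta-\theta|+|(\tilde\beta_2-\beta_{20})\cdot X_2|\}$ in absolute value. The probability that the second requirement fails is bounded by \eqref{lad}. The first fails with probability at most $C\sqrt{p/n}$, by \eqref{vc} applied to $\min\{(|b\cdot Z'|-R)_+,1\}$, which vanishes on the sample at $b=\tilde\beta_3$. Thus $E\cL(\tilde\beta)\le C(r+\sqrt{p/n})$. Average over the first part and use \eqref{pred} and \eqref{reg}.\done

\head{Proof of Lemma 3:} Write $\delta=\beta-\beta_0$, $\cL=\cL(\beta)$, $v=\beta_{20}\cdot Z$ and $v'=\beta_{20}\cdot Z'$. Put
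\[
U_1=\delta_1\cdot(Z-Z'),\qquad U_2=\delta_2\cdot(Z-Z'),\qquad U_3=\delta_3\cdot(Z-e^{v-v'}Z').
\]
Conditioning on $Z'$ in (C) gives $\|U_j\|_2\ge|\delta_j|/K$, and clearly $\|U_j\|_4\le C|\delta_j|$. By the Paley--Zygmund inequality, $|U_j|\ge|\delta_j|/(2K)$ with probability at least some $c_0>0$. For $\cL<c_0$ this gives $|\delta_1|+|\delta_2|\le C\cL$.

By Chebyshev's inequality, with probability at least $c_0/2$ we have simultaneously $|U_3|\ge|\delta_3|/(2K)$, $|\delta_3\cdot Z'|\le C|\delta_3|$ and $|U_2|\le C\cL$. The error in the third coordinate of the contrast is $U_3-e^{v-v'}(e^{U_2}-1)\beta_3\cdot Z'$. On this event, for small $\cL$, its absolute value is at least
\[
|\delta_3|/(2K)-C\cL(1+|\delta_3|)\ge|\delta_3|/(4K)-C\cL .
\]
Hence $\cL\ge(c_0/2)\min\{|\delta_3|/(4K)-C\cL,1\}$, which gives $|\delta_3|\le C\cL$.\done

\head{Proof of Lemma 4:} Fix $\beta$, and write $\delta=\beta_0-\beta$, $r=|\delta|$ and $\pi_\beta(y)=E\{Y_\beta(y)\mid Z\}$. Then $\pi_0\chi\le\pi_\beta\le\chi$. By (C), $\|\xi_\delta(Z)\|_4\le Cr$, and so $\Pr(\chi=0)\le Cr^4$. By \eqref{mean} and Taylor's formula,
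\begin{align}
E\{dQ_\beta(y)\mid Z\}&=\pi_\beta(y)\{e^{\delta_2\cdot Z}g(y+\delta_1\cdot Z)+e^{-\hat v}\delta_3\cdot Z\}\,dy\nonumber\\
&=\pi_\beta(y)\{g(y)+g'(y)\,\delta_1\cdot Z+g(y)\,\delta_2\cdot Z+e^{-\hat v}\delta_3\cdot Z+O(|\xi_\delta(Z)|^2)\}\,dy.\label{lin}
\end{align}
The remainder is uniform, because $|\xi_\delta(Z)|_\infty\le3R$ when $\chi=1$. The total variation of $Q_\beta$ on $J$ is bounded by a constant.

\emph{The baseline estimate.} At $\beta=\tilde\beta$, \eqref{lin} shows that $EQ_\beta(B)/E\int_BY_\beta$ is within $C(q^{-2}+r)\le Cq^{-2}$ of $g$ on each bin $B$. By Chebyshev's inequality, once $n$ exceeds a constant depending on $q$ and $\alpha$, all sample ratios are within $q^{-2}$ of these ratios with probability at least $1-\alpha/4$. The knots are $|J|/q$ apart and $g''$ is bounded, so
\begin{equation}\label{ghat}
|\hat g-g|+|\hat g'-g'|\le C/q\quad\text{almost everywhere on }J .
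\end{equation}
We condition on such a $\hat g$. The constants in the next two paragraphs do not depend on $q$.

\emph{The matrix $H$.} Letting $\phi\to0$ along a ray in \eqref{rigid} gives $\|\psi_1g'+\psi_2g+\psi_3\|_J\ge\kappa|\psi|$ for all $\psi\in\R^3$. Let $G_0$ be $G$ with $(g,\beta_0)$ in place of $(\hat g,\beta)$. For a unit vector $b=(b_1,b_2,b_3)\in\R^{3p}$, this inequality and (C) give
\[
\int_JE(b\cdot G_0)^2dy\ge2\kappa^2\{\Var(b_1\cdot Z)+\Var(b_2\cdot Z)+\Var(e^{-\beta_{20}\cdot Z}b_3\cdot Z)\}\ge c .
\]
By H\"older's inequality and \eqref{ghat}, $\|\chi\chi'\,b\cdot G(y)-b\cdot G_0(y)\|_2\le C(r+1/q)$. Put $U_y=Y_\beta(y)Y_\beta'(y)\,b\cdot G(y)$. For small $r$ and $1/q$ we thus have $\int_JEU_y^2\,dy\ge4c_1$ for a constant $c_1>0$. Since $EU_y^4\le C$, there is a constant $M_1$ with $\int_JE[U_y]_{M_1}^2dy\ge3c_1$. Apply \eqref{vc} for each $y$, integrate over $J$, and use the bounded differences inequality. For a batch of $n'\ge Cp$ pairs, with probability at least $1-e^{-cn'}$,
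\begin{equation}\label{eig}
b^THb\ge\mathbb E_n\int_J[U_y]_{M_1}^2dy\ge c_1\quad\text{for all unit vectors }b .
\end{equation}

\emph{One update.} The updated value $\beta^+$ satisfies $\beta^+-\beta_0=H^{-1}\mathbb E_nS$, where
\[
S=\int_JG\,\{Y_\beta'\,dQ_\beta-Y_\beta\,dQ_\beta'-Y_\beta Y_\beta'\,(G\cdot\delta)\,dy\}.
\]
The two subjects of a pair are independent. When \eqref{lin} is inserted, the baseline term therefore cancels, and the linear terms cancel up to the error \eqref{ghat}. H\"older's inequality and (C) give $|E(b\cdot S)|\le C(r^2+r/q)$ for every unit $b$. Also $|S|\le C(|Z|+|Z'|)$, so $E|S|^2\le Cp$. By \eqref{eig} and Chebyshev's inequality, for every $t>0$,
\begin{equation}\label{rec}
|\beta^+-\beta_0|\le C_1(r+1/q)r+C_1t\sqrt{p/n'}
\end{equation}
with probability at least $1-t^{-2}-e^{-cn'}$.

\emph{Iteration.} Choose $q$ so large that the preceding bounds hold for $r\le q^{-2}$ and $C_1(q^{-2}+q^{-1})\le1/4$. Let the batch sizes be $n_i=2^in_0$ for $i=1,\ldots,l$, so that $n_l\ge cn$. Put $t_i=t2^{\min(i,l-i)/4}$ and $\nu_i=t_i\sqrt{p/n_i}$. Then
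\[
\sum_it_i^{-2}\le7t^{-2},\qquad\nu_{i-1}\le2\nu_i,\qquad\nu_i\le t\sqrt{p/n_0}.
\]
Choose $t$ and then $n_0/p$ so that the failure probabilities in \eqref{rec} sum to at most $\alpha/4$ and $2C_1\nu_i\le q^{-2}/2$. Each batch is independent of the current iterate. Outside the failure events, induction in \eqref{rec} shows that the error after $i$ updates is at most $4^{-i}q^{-2}+2C_1\nu_i\le q^{-2}$. Finally, $4^{-l}\le\sqrt{n_0/n_l}$ and $\nu_l=t\sqrt{p/n_l}$.\done

\head{Proof of Lemma 5:} Let $h$ be a small constant, to be chosen last; $c$ and $C$ do not depend on it. For $y\in(0,1]$ put $N_h(y)=1\{T^*\le hy,\Delta=1\}$ and $Y_h(y)=1\{T^*\ge hy\}$. The intensity of $N_h$ is $Y_h(y)h\lambda(hy\mid Z)$.

We run the procedure below at each point of a finite grid in the compact set of $(A_1,A_2,k_1,k_2)$ allowed by (D). Under (D2) the grid also covers $\beta_{30}$, which has at most $K$ free coordinates and norm at most $KR$ by (A) and (C). All runs may use the same data. For a grid point, set $k_0=0$ and
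\[
B_j=A_jh^{1+k_j},\qquad\gamma_j^*=B_j(\beta_{20}+k_j\beta_{10})\quad(j=1,2).
\]
Under (D1), put $\gamma_0^*=h\beta_{30}$ and $\cJ=\{0,1,2\}$. Under (D2), let $\gamma_0^*$ be $h$ times the grid value of $\beta_3$, put $\cJ=\{1,2\}$, and keep $\gamma_0$ fixed at $\gamma_0^*$.

Let $\sigma$ be the exponential function on $[-R(1+2K),R(1+2K)]$, continued by its tangent lines outside. Put $f_0(x)=x$ and $f_j(x)=B_j\sigma(x/B_j)$ for $j=1,2$. All three functions have derivatives in $[c,C]$, whatever the signs of the $B_j$. At the true values of the gridded parameters, (D) gives
\begin{equation}\label{exp}
h\lambda(hy\mid Z)=\sum_{l=0}^2f_l(\gamma_l^*\cdot Z)y^{k_l}+r(y,Z),\qquad\Bigl\|\int_0^1|r(y,Z)|\,dy\Bigr\|_2\le C\epsilon_h,
\end{equation}
where $\epsilon_h=h^{1+k_2+\rho}$. In the norm displayed, the sum is uniformly continuous in the gridded parameters. If the mesh is small enough, depending on $h$ but not on $p$, then \eqref{exp} also holds at some grid point. We analyze the run at this point.

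For $j\in\cJ$ let $\psi_j$ be the polynomial of degree less than $|\cJ|$ with $\int_0^1\psi_j(y)y^{k_l}dy=1\{j=l\}$ for $l\in\cJ$. The defining linear system has the Cauchy matrix $\{(i+1+k_l)^{-1}\}$. The exponents are bounded, separated, and bounded away from $-1$, so $|\psi_j|\le C$. Define $\Psi=(\Psi_j)_{j\in\cJ}$ by
\[
\Psi_j(\gamma)=Z\int_0^1\psi_j(y)\Bigl\{dN_h(y)-Y_h(y)\sum_{l=0}^2f_l(\gamma_l\cdot Z)y^{k_l}dy\Bigr\}.
\]
Since $0\le1-E\{Y_h(y)\mid Z\}\le Kh^\rho$, \eqref{exp} and (C) give
\[
\bigl|E\Psi_j(\gamma)-E[Z\{f_j(\gamma_j^*\cdot Z)-f_j(\gamma_j\cdot Z)\}]\bigr|\le Ch^\rho|\gamma-\gamma^*|+C\epsilon_h .
\]
For small $h$, the bounds on $f_j'$ and (C) then imply, for every $\gamma$,
\[
(\gamma^*-\gamma)\cdot E\Psi(\gamma)\ge c|\gamma-\gamma^*|^2-C\epsilon_h^2,\qquad|E\Psi(\gamma)|\le C(|\gamma-\gamma^*|+\epsilon_h).
\]
Also $E|\Psi(\gamma)|^2\le Cp(1+|\gamma-\gamma^*|^2)$, because $E|Z|^4\le K^4p^2$ and $|\gamma^*|\le C$.

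Start the free coordinates at zero and iterate $\gamma\leftarrow\gamma+\mu\,\mathbb E_n\Psi(\gamma)$ on fresh batches of $\lceil p/\epsilon_h^2\rceil$ subjects. For a small constant $\mu$, expanding the square gives
\[
E|\gamma^{(i+1)}-\gamma^*|^2\le(1-c\mu)E|\gamma^{(i)}-\gamma^*|^2+C\epsilon_h^2 .
\]
After $O(\log(1/\epsilon_h))$ steps, $E|\gamma-\gamma^*|\le C\epsilon_h$. Since $|B_j|\ge ch^{1+k_2}$, the vector $\gamma_j/B_j$ estimates $\beta_{20}+k_j\beta_{10}$ with expected error at most $Ch^\rho$. Let the run output the solution $(b_1,b_2)$ of $b_2+k_jb_1=\gamma_j/B_j$, $j=1,2$. Its expected error is at most $Ch^\rho$, which is below $\eta$ for small $h$.\done

\head{Proof of Theorem 2:} By Jackson's approximation theorem, for each $x\in I$ there is a polynomial $P_x$ of total degree at most $D$ such that
\begin{equation}\label{jack}
\sup_{|u|,|v|\le R}|P_x(u,v)-e^vg(x+u)|\le CD^{-s}.
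\end{equation}
Take $f_x(z)=P_x(\beta_{10}\cdot z,\beta_{20}\cdot z)+\beta_{30}\cdot z$. It is almost surely bounded by a constant $M$ independent of $D$. Lemma 2 with $d=(p+1)^D$ proves (a). For (b), take $q$ from Lemma 4. By (a), Markov's inequality and Lemma 3, a large enough constant $D$ gives $|\tilde\beta-\beta_0|\le q^{-2}$ with probability at least $1-\alpha/2$. Apply Lemma 4 conditionally on the first two parts of the sample.\done

\head{Proof of Theorem 3:} Obtain the list of Lemma 5 from a separate part of the sample. Let $V$ be spanned by the coordinates of $z$ and by the polynomials of degree at most $D$ in $([b_1\cdot z]_R,[b_2\cdot z]_R)$, for each listed pair. Then $\dim V\le p+C_\eta(D+1)^2$. For the accurate pair take
\[
f_x(z)=P_x([b_1\cdot z]_R,[b_2\cdot z]_R)+\beta_{30}\cdot z .
\]
This function is almost surely bounded by $M$. The map $(u,v)\mapsto e^vg(x+u)$ is Lipschitz on $[-R,R]^2$, so \eqref{jack} and (C) give
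\[
\|f_x(Z)-F_Z(x)\|_2\le C(D^{-s}+|b_1-\beta_{10}|+|b_2-\beta_{20}|).
\]
Apply Lemma 2 conditionally on the list. Choosing the constants $\eta,D,m$ and then taking $n\ge Cp$ makes $E\cL(\tilde\beta)$ as small as desired. Lemmas 3 and 4 finish the proof as in Theorem 2(b). Every convex program now has $O(p)$ variables, which gives the running time.\done

\head{Proof of Theorem 1:} Part (iii) follows by substitution in \eqref{model}. The estimator in (i) is supplied by Lemma 1 and Theorem 2(a). For identification, note that the data determine $F_z$ on $(-\infty,\log\tau]$ for almost every $z$. Suppose that $\beta$, with any baseline, gives the same law. Then for almost every pair, $F_z=\theta_\beta(z,z')\circ F_{z'}$ on a half-line. By analyticity, $\phi=\xi_{\beta_0}(z)^{-1}\theta_\beta(z,z')\xi_{\beta_0}(z')$ fixes $g$. Lemma 1 gives $\phi=0$, so the contrasts agree. It remains to prove (ii).

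\emph{Two triples with the same hazard.} Write $g(x)=A+e^{kx}P(x)$, absorbing $A$ into $P$ if $k=0$. Since $g$ is positive and not Weibull, one of two cases holds:
\[
\text{(I)}\quad A>0,\ k\ne0,\ P\ge0,\ P\not\equiv0;\qquad\qquad\text{(II)}\quad A=0,\ P>0,\ P\text{ is not constant}.
\]
Let $h\ne0$ be a period of $P$, with sign chosen so that $y=-kh/2\ge0$. In case (II) let $|h|$ be the least period. Put $\zeta=(h/2,\ y,\ -A\sinh y)$, and assume $R>|\zeta|_\infty$. For every real $r$, the scalar multiple $r\zeta$ satisfies
\begin{equation}\label{curve}
\{(r\zeta)\circ g\}(x)=A(e^{ry}-r\sinh y)+e^{kx}P(x+rh/2).
\end{equation}
Call this curve $g_r$. Then $g_1=g_{-1}$, and $g_r>0$ for $r\le0$.

The curve $g_{-1/3}$ differs from $g_{-1}$, $g_{1/3}$ and $g_1$. In case (II) this follows from minimality of the period. In case (I), $y>0$ and the constant terms differ. Indeed, $e^{ry}-r\sinh y$ is strictly convex in $r$ with equal values at $\pm1$, and its values at $\pm1/3$ differ because $3\sinh(y/3)<\sinh y$.

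We also need the consequences of $(u,v,w)\circ g=(u',v',w')\circ g$. If $k\ne0$, letting $e^{kx}\to0$ gives $Ae^v+w=Ae^{v'}+w'$. Averaging the remaining periodic factors gives $v+ku=v'+ku'$, and then $u-u'$ is a period of $P$ or zero. If $k=0$, comparing oscillations and then means gives the same conclusions.

\emph{Encoding a Boolean variable.} Let $m=1$ in case (I). In case (II) let $m$ be the largest integer with $m|\zeta|_\infty<R$. In both cases $g_m=g_{-m}$. We claim that
\begin{equation}\label{bit}
\xi\circ g=(-\xi)\circ g=g_1\ \text{ and }\ |m\xi|_\infty\le R\quad\Longrightarrow\quad\xi=\pm\zeta .
\end{equation}
In case (I), $\xi=(u,v,w)$ satisfies $v+ku=0$ and $Ae^v+w=Ae^{-v}-w=A\cosh y$. Hence $v=\pm y$, $w=-A\sinh v$ and $u=-v/k$, as claimed. In case (II), $\xi$ is an odd multiple of $\zeta$, and $3m|\zeta|_\infty>R$ excludes all multiples but $\pm\zeta$.

\emph{Encoding a circuit.} We use the theorem of Valiant and Vazirani (1986). It gives a randomized polynomial-time map on Boolean circuits that preserves unsatisfiability and, with inverse polynomial probability, sends a satisfiable circuit to one with exactly one satisfying assignment. Assignments can be checked. It therefore suffices to find the satisfying assignment of a circuit of AND and NOT gates that has exactly one.

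Let $\langle a,b,c\rangle$ be the constraint that exactly one of three literals is true, counting repetitions. Replace each gate $o=a\wedge b$ by
\[
\langle o,f_1,\neg a\rangle,\qquad\langle o,f_2,\neg b\rangle,\qquad\langle f_1,f_2,f_3\rangle,
\]
with new variables $f_1,f_2,f_3$. For each of the four inputs these constraints have exactly one solution, and it has $o=a\wedge b$. For the output literal $a$ add $\langle\neg a,\neg a,f\rangle$ with $f$ new. We obtain $O(p)$ constraints on $p$ variables with a unique solution $\sigma\in\{-1,1\}^p$, where $+1$ means true.

Represent the literals $x_i$ and $\neg x_i$ by $e_i$ and $-e_i$. Represent a constraint by the average of its three literal vectors. Prescribe the following hazard curves:
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
design point $z$ & $0$ & $\pm e_i$ & $me_i$ & constraint point\\
\hline
curve $F_z$ & $g$ & $g_1$ & $g_m$ & $g_{-1/3}$\\
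\hline
\end{tabular}
\end{center}
These curves follow model \eqref{model} with $\xi_{\beta_0}(e_i)=\sigma_i\zeta$, yet the table can be written down without knowing $\sigma$. For a target $j$, put mass $1/3$ at $0$, mass $1/3$ at $e_j$, and spread the rest evenly over all design points. Take $T^c=\tau$. The law is admissible with $\pi_0$ depending only on $\lambda_0,R,\tau$.

\emph{The instances are statistically easy.} Let $\beta$ obey the bound in \eqref{adm}, and let $\tilde g$ be any function with $\|\xi_\beta(z)\circ\tilde g-F_z\|_{J_R}\le\eta$ at all design points. The point $z=0$ gives $\|\tilde g-g\|_{J_R}\le\eta$, and hence $\|\xi_\beta(z)\circ g-F_z\|_J\le(1+e^R)\eta$ at all design points. By \eqref{bit}, analyticity and compactness, each $\xi_\beta(e_i)$ is within $\delta$ of $\sigma_i'\zeta$ for some sign $\sigma_i'$. Here $\delta\to0$ as $\eta\to0$, independently of the circuit.

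At a constraint point, $\xi_\beta(z)$ is then within $\delta$ of $r\zeta$ for some $r\in\{\pm1,\pm1/3\}$, and $r=-1/3$ exactly when $\sigma'$ satisfies the constraint. Since $g_{-1/3}$ differs from the other three curves, small $\eta$ forces $\sigma'=\sigma$. This proves identification. Each design point has probability at least $c/p$. By Chernoff's and Hoeffding's inequalities, binned occurrence/exposure rates from $O(p\log p)$ subjects estimate all curves within $\eta/2$ with high probability. Any $(\beta,\tilde g)$ that obeys the bound and fits these estimates within $\eta/2$ has $\cL(\beta)\le C\delta$.

\emph{The reduction.} Let $\epsilon=\min(|h|/2,1)/36$, and suppose a polynomial-time estimator has $E\cL(\hat\beta)\le\epsilon$ on these instances. The pair $(Z,Z')=(e_j,0)$ has probability at least $1/9$, and the first coordinate of its contrast is $\sigma_jh/2$. So the sign of $h\,\hat\beta_1\cdot e_j$ equals $\sigma_j$ with probability at least $3/4$.

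To simulate the sample we need only the design and the at most four survival laws in the table. Their probabilities on the rounding grid form an advice string of polynomial length, even when given accurately enough to simulate the whole sample within total variation $1/12$. Each run is then correct with probability at least $2/3$. Majority votes for each $j$ recover $\sigma$ with high probability. Randomness can be absorbed into advice, so $\mathrm{NP}\subseteq\mathrm{P/poly}$. If the four laws can be simulated in polynomial time, no advice is needed and $\mathrm{NP}=\mathrm{RP}$.\done

\head{Proof of Theorem 4:} Choose an irrational $\omega\in[8k,8k+1]$. Put $A=(\omega+1)^{-s}/2$ and
\[
g(x)=2+A\{\cos\omega x+\cos(\omega+1)x\}.
\]
Then $1\le g\le3$, and the first $s$ derivatives are bounded by $1$. The function is bounded and not periodic, so the baseline is not self-similar. The Gram matrix in $L^2(J)$ of the five functions $1$, $e^{\pm i\omega x}$, $e^{\pm i(\omega+1)x}$ has diagonal $2\pi$ and off-diagonal entries of modulus at most $2/\omega\le1/4$. Hence, for $\phi=(u,v,w)$ and $\eta=\|\phi\circ g-g\|_J$,
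\[
|2e^v-2+w|+A|e^{v+i\omega u}-1|+A|e^{v+i(\omega+1)u}-1|\le C\eta .
\]
It follows that $|e^v-1|+e^v|e^{iu}-1|\le C\eta/A$. For $|u|,|v|\le4<2\pi$ this gives $|\phi|\le C\eta/A$. Thus (B) holds with $\kappa\ge c_sk^{-s}$.

For large $p$, choose a prime $q\ge2k$ with $c_kp\le q\le(p-1)/(2k)$. Consider the graphs, over $2k$ fixed arguments, of the polynomials of degree less than $k$ over $\mathbb F_q$. They give $q^k$ sets $S\subset\{2,\ldots,p\}$ of size $2k$ whose pairwise intersections have fewer than $k$ elements. Discard one if necessary to leave an even number $n_*$, and assign the sign $\sigma_S=1$ to half of them and $-1$ to the rest. Split each $S$ into sets $S_1,S_2$ of size $k$. Take $\beta_2=\beta_3=0$ and
\[
\beta_1=\frac{\sigma_S}{2}e_1+\frac{\pi}{2\omega}\sum_{j\in S_1}e_j+\frac{\pi}{2(\omega+1)}\sum_{j\in S_2}e_j .
\]
Then $|\beta_1\cdot Z|<1$. Let the censoring hazard be $4-\lambda(t\mid Z)$ on $(0,1)$, and censor all remaining subjects at time $1$. The resulting law $P_S$ is admissible.

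Let $P_0$ be the law with the same design and both hazards equal to $2$. Then $dP_S/dP_0=1+\varphi_S$, where
\[
\varphi_S=\tfrac12(2\Delta-1)\{\lambda(T^*\mid Z)-2\}\,1\{T^*<1\},\qquad|\varphi_S|\le1 .
\]
Since $e^{i\pi z_j/2}=iz_j$, every monomial in the multilinear expansion of $\varphi_S$ in $z$ contains all of $S_1$ or all of $S_2$. It also uses only coordinates in $S\cup\{1\}$. Different sets thus share no monomial. Under $P_0$, $Z$ is independent of $(T^*,\Delta)$, so the $\varphi_S$ are orthogonal in $L^2(P_0)$.

We finish with the orthogonality argument of Blum \emph{et al.} (1994). Let the oracle answer with the $P_0$-expectation whenever that is allowed. Fix the algorithm's random choices, and let $\beta$ be its output when all answers are $P_0$-expectations. By Bessel's inequality, each such answer is disallowed for at most $\vartheta^{-2}$ sets. If $Q\vartheta^{-2}\le n_*/8$, the output is therefore $\beta$ for at least seven eighths of the sets.

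For two sets of opposite sign, the first coordinates of the true contrasts differ by $\pm(Z_1-Z_1')$ plus an independent variable. This difference has absolute value at least $1$ with probability at least $1/2$. The two losses of $\beta$ thus sum to at least $1/2$, and the average loss of $\beta$ over all sets is at least $1/4$. Since losses lie in $[0,1]$, the algorithm's average loss is at least $1/8$. Averaging over its random choices contradicts the hypothesis. Hence $Q\vartheta^{-2}>n_*/8\ge c_kp^k$.\done

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{Proc. STOC}.
\item Bruna, J. and Hsu, D. (2025). Survey on algorithms for multi-index models. arXiv:2504.05426.
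\item Chen, Y. Q. and Jewell, N. P. (2001). On a general class of semiparametric hazards regression models. \emph{Biometrika} \textbf{88}.
\item Cox, D. R. (1972). Regression models and life-tables. \emph{J. R. Statist. Soc. B} \textbf{34}.
\item Diakonikolas, I., Iakovidis, G., Kane, D. M. and Ren, L. (2025). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.
\item Etezadi-Amoli, J. and Ciampi, A. (1987). Extended hazard regression for censored survival data with covariates. \emph{Biometrics} \textbf{43}.
\item Fygenson, M. and Ritov, Y. (1994). Monotone estimating equations for censored data. \emph{Ann. Statist.} \textbf{22}.
\item Jackson, J. B. \emph{et al.} (2003). Intrapartum and neonatal single-dose nevirapine compared with zidovudine for prevention of mother-to-child transmission of HIV-1 in Kampala, Uganda. \emph{Lancet} \textbf{362}.
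\item Kakade, S., Kalai, A. T., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. \emph{Proc. NIPS}.
\item Kalai, A. T., Klivans, A., Mansour, Y. and Servedio, R. (2008). Agnostically learning halfspaces. \emph{SIAM J. Comput.} \textbf{37}.
\item Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} \textbf{45}.
\item Lawton, W. H., Sylvestre, E. A. and Maggio, M. S. (1972). Self modeling nonlinear regression. \emph{Technometrics} \textbf{14}.
\item Lin, D. Y. and Ying, Z. (1994). Semiparametric analysis of the additive risk model. \emph{Biometrika} \textbf{81}.
\item Lin, D. Y. and Ying, Z. (1995). Semiparametric analysis of general additive-multiplicative hazard models for counting processes. \emph{Ann. Statist.} \textbf{23}.
\item Rubio, F. J., Espindola, J. A. and Montoya, J. A. (2023). On near-redundancy and identifiability of parametric hazard regression models under censoring. \emph{Biometrical J.}; arXiv:2305.05641.
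\item Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. \emph{Proc. NeurIPS}.
\item Tang, W., He, K., Xu, G. and Zhu, J. (2020). Survival analysis via ordinary differential equations. arXiv:2009.03449.
\item Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.} \textbf{47}.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Zhao, X., Wu, Y. and Yin, G. (2017). Sieve maximum likelihood estimation for a general class of accelerated hazards models with bundled parameters. \emph{Bernoulli} \textbf{23}.
\item Zheng, C. and Chen, Y. Q. (2016). On a shape-invariant hazard regression model. arXiv:1603.06988.
\end{list}}

\end{document}
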